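# A Nearly Quadratic Lower Bound for Online Cubical Covers in Mapper

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mapper algorithm covers the image of a $k$-dimensional lens by overlapping cubes from a regular grid. Proximity-net reduces this cover by selecting one cube whenever it meets an uncovered point, and its output is within a factor $3^k$ of a smallest subcover. We determine, up to logarithms, how far this factor can be lowered by an *online* rule, that is, one that selects each cube irrevocably and without seeing later points. For every grid with at least two intervals per axis and overlap at most $1/2$, every online rule loses a factor $\Omega(k^2/\log^2 k)$, even with randomness and unlimited computation. A factor $\mathcal O(k^2)$ is attainable. For every fixed $\varepsilon>0$ and large $k$, a loss of $k^{2-\varepsilon}$ is already unavoidable on datasets of doubling dimension $\mathcal O_\varepsilon(\log k)$. The first bound also applies to online unit covering of $\mathbb Z^k$ by cubes, where it closes the gap between the known linear lower bound and quadratic upper bound up to a factor $\log^2 k$.

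## 1 Introduction

Topological Data Analysis summarizes a dataset by objects that record its shape. Among the most popular is the graph produced by the *Mapper algorithm* (Singh et al., 2007). Mapper sends the data to $\mathbb R^k$ through a *lens*, covers the image by open sets, clusters the preimage of each set, and joins the clusters that intersect. Each nonempty set of the cover contributes at least one node, so a readable graph requires a small cover.

The usual choice is the *standard cubical cover*, a grid of overlapping cubes, which is very redundant when $k$ is large. Anonymous (n.d.) prunes it with a greedy procedure called *proximity-net*: take an uncovered point, select the cube whose center is nearest, and repeat. The analysis in that paper has two steps. Its Theorem 2 bounds the size of a smallest subcover in terms of the doubling dimension of the data. Its Corollary 1 then bounds the whole cover, and hence the output of proximity-net, by $3^k$ times that size. The paper suggests that a smaller factor may be possible, and leaves open how it would depend on the dataset. For the greedy construction, this raises two questions:

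1. How close to a smallest subcover can one get by choosing the cube more cleverly?
2. Does a small doubling dimension change the answer?

The first question belongs to online covering. Dumitrescu and Tóth (2022) study the problem of covering points of $\mathbb Z^k$ by unit cubes as they arrive. De and Singh (2023) study the problem of hitting cubes of side 2 with integer points. Both problems have randomized algorithms with competitive ratio $\mathcal O(k^2)$, and a lower bound of $k+1$ for deterministic algorithms. De et al. (2024) give a randomized lower bound for cubes of bounded size, again linear in $k$. We know of no superlinear lower bound.

For general set systems, the competitive ratio is essentially a product of two logarithms. This was shown by Alon et al. (2009) for deterministic algorithms, by Korman (2004) for efficient randomized algorithms under a complexity assumption, and by Levin (2026) for all randomized algorithms, following Doron-Arad and Naor (2026). Those proofs are free to design the set system. Here it is prescribed, and the algorithm may use every cube of the grid.

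In this work we answer both questions for *online rules*, which select each cube irrevocably without seeing later points, on grids with at least two intervals per axis and overlap at most $1/2$. Every online rule loses a factor $\Omega(k^2/\log^2k)$ (Theorem 1). The same bound holds for the two lattice problems above (Corollary 1). For large $k$, a loss of $k^{2-\varepsilon}$ occurs in doubling dimension $\mathcal O_\varepsilon(\log k)$ (Theorem 2), and at fixed overlap this order of dimension cannot be lowered (Proposition 2). Both lower bounds persist in uniformly random order when points may be repeated (Corollary 2). These lower bounds are our contribution. To show that they are nearly sharp, we also adapt known reweighting methods to obtain a deterministic rule that loses $\mathcal O(k^2)$ (Theorem 3).

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\log$ denotes the logarithm in base 2. All distances are $L_\infty$-distances.

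**Definition 1.** *The doubling dimension $\dim(Y)$ of a finite metric space $Y$ is the least $d$ such that every open ball of $Y$ is covered by at most $2^d$ open balls of $Y$ of half the radius.*

We use the Chernoff bound and the Harris inequality in the following form (see Alon and Spencer, 2016).

**Proposition 1.** *Let $Z$ be a random subset of a finite set whose elements are included independently, and let $\mu=\mathbb E|Z|$. Then $\Pr[|Z|>2\mu]\le e^{-\mu/3}$. If several events are each preserved by adding elements to $Z$, the probability that all of them occur is at least the product of their probabilities.*

### 2.1 Standard Cubical Cover

Throughout, $n\ge2$ is the number of intervals and $p\in(0,1/2]$ is the overlap. A *dataset* is a finite set $Y\subseteq\mathbb R^k$, normalized so that its bounding box is $[0,1]^k$.

**Definition 2.** *Let $\delta=\frac{p}{n(1-p)}$. For $0\le j<n$ and $v\in\{0,\dots,n-1\}^k$, set*
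$$I_j=\Big(\frac jn-\frac\delta2,\ \frac{j+1}n+\frac\delta2\Big),\qquad Q_v=\prod_{i=1}^k I_{v_i}.$$
*The standard cubical cover of $Y$ consists of the nonempty sets $Q_v\cap Y$. We write $\mathrm{opt}(Y)$ for the least number of cubes $Q_v$ that cover $Y$.*

Each cube has side $\delta/p$. Since $\delta\le1/n$, a point of $[0,1]$ lies in one interval or in two consecutive ones.

### 2.2 Proximity-Net and Online Rules

**Definition 3.** *An online rule knows the cubes $Q_v$ and receives the points of $Y$ one at a time. When a point lies in no selected cube, the rule selects a cube containing it. The choice may depend on all previous points and on random bits, and it is never undone. The cost is the number of selected cubes. The competitive ratio is the supremum of $\mathbb E[\mathrm{cost}]/\mathrm{opt}(Y)$ over ordered datasets fixed in advance.*

For a given order of the points, the cubical proximity-net of Anonymous (n.d.) is the online rule that selects a cube with nearest center. We call it the *nearest-cube rule*. A standard packing argument controls it in low doubling dimension.

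**Proposition 2.** *The cost of the nearest-cube rule is at most $(8/p)^{\dim(Y)}\,\mathrm{opt}(Y)$.*

*Proof.* The cube selected for $y$ contains every point at distance less than $\delta/2$ from $y$. So the points that cause a selection are at mutual distance at least $\delta/2$. Those that lie in one cube of an optimal cover belong to an open ball of $Y$ of radius $\delta/p$. Halving the radius $\lceil\log(4/p)\rceil$ times covers this ball by at most $(8/p)^{\dim(Y)}$ open balls of radius at most $\delta/4$. Each of them contains at most one such point. ∎

**Remark 1.** Our lower bounds compare the cost with $\mathrm{opt}(Y)$ on the same dataset. They do not apply to procedures that inspect all of $Y$ in order to choose the next point or its cube. They are asymptotic in $k$, and we have not optimized the constants.

### 2.3 Hitting Subcubes

A *subcube* of $\{0,1\}^k$ is obtained by fixing some coordinates and leaving the others free. An *online hitting algorithm* receives subcubes one at a time. It selects vertices irrevocably, so that every subcube received so far contains a selected vertex. Its cost is the number of selected vertices.

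**Definition 4.** *A point $y\in[0,1]^k$ represents a subcube $F$ if $y_i$ lies in $I_0\setminus I_1$, in $I_0\cap I_1$, or in $I_1\setminus I_0$, according as coordinate $i$ of $F$ is fixed to 0, free, or fixed to 1.*

**Lemma 1.** *Suppose that a random sequence of subcubes can always be hit by at most $s$ vertices, where $s\ge1$, and that every online hitting algorithm has expected cost at least $\Gamma$ on it. Form $Y$ by replacing each subcube with a representing point, determined by the subcube and its position, and appending $(0,\dots,0)$ and $(1,\dots,1)$. Then $\mathrm{opt}(Y)\le3s$, and every online rule has expected cost at least $\Gamma$.*

*In particular, for each rule some outcome $Y$ satisfies $\mathbb E[\mathrm{cost}]\ge\frac{\Gamma}{3s}\,\mathrm{opt}(Y)$.*

*Proof.* Let $y$ represent $F$. If $v\in F$ then $y\in Q_v$, so $\mathrm{opt}(Y)\le s+2$. Conversely, if $y\in Q_v$ then $(\min(v_i,1))_i\in F$. Hence an online rule yields an online hitting algorithm of no greater cost. ∎

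No fixed proximity function achieves a polynomial ratio, so a good rule must use the history.

**Proposition 3.** *Let $b$ assign to each $y\in[0,1]^k$ a cube containing it, where $b$ is chosen, possibly at random, independently of the data. The rule that selects $b(y)$ has competitive ratio $\Omega((8/7)^k)$.*

*Proof.* Condition on $b$, and draw a uniform vertex $v\in\{0,1\}^k$. Draw $N=\lfloor(8/7)^k/2\rfloor$ subcubes, each coordinate being independently free or fixed to $v_i$ with equal probability. The vertex $v$ hits all of them.

Given one subcube, with $f$ free coordinates, the vertex $v$ is uniform on those coordinates. So the cube assigned to its representative contains the representative of another given subcube with probability at most $(3/4)^f$. This quantity has mean $(7/8)^k$. By a union bound, each point causes a selection with probability at least $1/2$. The expected cost is therefore at least $N/2$, while $\mathrm{opt}(Y)\le3$. ∎

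## 3 Online Cubical Covers in Higher Dimensions

The lower bound is a product of two factors, as in the work on general set systems cited above. One group of coordinates forces an algorithm to hold about $k/\log^2k$ times as many useful vertices as the optimum. Another group reveals one random bit at a time, and each bit makes half of those vertices useless. The second device is standard; see Korman (2004) and Dumitrescu and Tóth (2022). The difficulty is to restore the first effect after every bit, using only $k$ coordinates and a single optimal solution.

In Sections 3.1 and 3.2, $m=2^h$ exceeds a sufficiently large absolute constant. The positive integers $t,\lambda,q$ and $w=\lambda t$ satisfy
$$\lambda\ge12,\qquad(\lambda/11)^t\ge m,\qquad w\le m^{1/3},\qquad5\le q\le m^{1/3}.\tag{1}$$

### 3.1 A Single Round

We identify $\{0,1\}^m$ with the subsets of $[m]$.

**Definition 5.** *For disjoint $A,S\subseteq[m]$, let $F(A,S)$ be the subcube $\{X: A\subseteq X\subseteq A\cup S\}$. It is a test if*
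$$|A|=t\qquad\text{and}\qquad|S|\ge(1-1/\lambda)m-4m/w.$$

A set $X\ne A$ can be expelled from $F(A,S)$ by deleting one element of $X\setminus A$ from $S$. This idea comes from lower bounds for cover-free families (Erdős et al., 1985; Engel, 1996; Stinson et al., 2000). The set $A$ itself cannot be expelled in this way, so we arrange that small sets lie in few tests.

Choose a uniform $t$-subset $A$ of $[m]$. Let $S_0$ contain each remaining element independently with probability $1-1/\lambda$. We say that $X$ *survives* if $X\in F(A,S_0)$. A set of size $x\ge t$ survives with probability
$$\pi_x=\binom xt(1-1/\lambda)^{x-t}\Big/\binom mt,$$
and a smaller set never survives. Put $\theta=\pi_w$.

The ratio $\pi_x/\pi_{x-1}=x(1-1/\lambda)/(x-t)$ is at least 1 exactly when $x\le w$. Moreover $\binom wt\ge\lambda^t$ and $(1-1/\lambda)^{w-t}\ge e^{-t}$, while $\binom xt\le4^t$ for $x<2t$. Therefore
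$$\pi_x\le\theta\ \text{ for all }x,\qquad\pi_x\le(4e/\lambda)^t\,\theta\le\theta/m\ \text{ for }x<2t.\tag{2}$$

**Lemma 2.** *There are an absolute constant $C_0$ and families $\mathcal B_\ell\subseteq\{0,1\}^m$, for $\ell\in\mathbb Z_m$, such that $|\mathcal B_\ell|\le C_0/\theta$ and every test meets at least half of the families.*

*Proof.* Since $\binom mw\binom wt=\binom mt\binom{m-t}{w-t}$, a uniform $w$-subset of $[m]$ lies in the test $F(A,S)$ with probability
$$\frac{\binom{|S|}{w-t}}{\binom mw}=\frac{\theta\binom{|S|}{w-t}}{(1-1/\lambda)^{w-t}\binom{m-t}{w-t}}\ge\theta\Big(\frac{|S|-w}{(1-1/\lambda)m}\Big)^{w-t}\ge\theta\Big(1-\frac6w\Big)^w\ge e^{-12}\theta.$$
Here we used $w\le m/w$ and $w\ge\lambda\ge12$.

Let each $\mathcal B_\ell$ consist of $\lceil4e^{12}/\theta\rceil$ independent uniform $w$-subsets. It misses a given test with probability at most $e^{-4}$. So at least half of the families miss that test with probability at most $2^me^{-2m}$. There are at most $3^m$ tests, and $6^me^{-2m}<1$. ∎

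Fix these families, and call the elements of $\mathbb Z_m$ *labels*. Also fix a nonempty set $W\subseteq\mathbb Z_m^q$ with $|W|\le2^{q/4}$.

**Definition 6.** *A test is safe for $u\in\mathbb Z_m^q$ if, for every $z\in W$, it meets $\bigcup_{i=1}^q\mathcal B_{u_i+z_i}$.*

The safe tests can be hit with $\mathcal O(q/\theta)$ vertices, using any $z\in W$. The next lemma shows that a much larger set, chosen before $u$ is known, is of little help. Put
$$g=\frac m{10w},\qquad\varphi=\frac q{40\log(2\lambda)}.$$

**Lemma 3.** *Let $P\subseteq\{0,1\}^m$ with $|P|\le g/\theta$. For at least half of the vectors $u\in\mathbb Z_m^q$, every set $P'$ such that $P\cup P'$ meets all tests safe for $u$ has $|P'|>\varphi/\theta$.*

*Proof.* We define a random subcube whose distribution depends on neither $u$ nor $P'$. Draw $A$ and $S_0$ as above. For every survivor $X\in P$ other than $A$, delete from $S_0$ the least element of $X\setminus A$. Then delete the elements of an independent random set $Z$, which contains each element of $[m]$ independently with probability $1/w$. Let $S$ be what remains, and let $F=F(A,S)$.

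We claim that for every fixed $P'$ with $|P'|\le\varphi/\theta$,
$$\Pr[F\text{ is a test disjoint from }P\cup P']\ge2^{-1-q/4}.\tag{3}$$
Consider the following conditions on $(A,S_0)$:

1. $|S_0|\ge(1-1/\lambda)m-m/w$.
2. At most $m/w$ members of $P$ survive.
3. At most $10\varphi$ members of $P'$ survive.
4. Every survivor in $P\cup P'$ has at least $2t$ elements.

Each condition fails with probability at most $1/10$. For the first, $|S_0|$ has mean at least $(1-1/\lambda)m-m/(2w)$ and variance at most $m/4$, so Chebyshev's inequality gives the bound $w^2/m$. The second and third follow from (2) and Markov's inequality. By (2), the fourth fails with probability at most $(g+\varphi)/m$.

Fix $(A,S_0)$ satisfying all four conditions. The first deletion removes at most $m/w$ elements and expels every survivor of $P$. For a survivor $X\in P'$ we have $|X\setminus A|\ge t$, so $Z$ meets $X\setminus A$ with probability at least $1-e^{-1/\lambda}\ge1/(2\lambda)$. By Proposition 1, $Z$ expels all survivors of $P'$ with probability at least
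$$(2\lambda)^{-10\varphi}=2^{-q/4}.$$
If $|Z|\le2m/w$, then $F$ is a test. By Proposition 1 and (1), this inequality fails with probability at most $e^{-m/(3w)}\le2^{-q/4}/6$. Since $\frac6{10}\cdot\frac56=\frac12$, the claim (3) follows.

Now let $u$ be uniform. For each $z\in W$, the labels $u_i+z_i$ are independent and uniform. By Lemma 2, a fixed test is unsafe with probability at most $|W|2^{-q}\le2^{-3q/4}$. By Markov's inequality, at least half of the vectors $u$ therefore satisfy
$$\Pr_F[F\text{ is a test that is unsafe for }u]\le2^{1-3q/4}<2^{-1-q/4}.$$
This set of vectors does not depend on $P'$. For each of them, and each $P'$ with $|P'|\le\varphi/\theta$, comparison with (3) gives a safe test disjoint from $P\cup P'$. ∎

### 3.2 Combining Rounds

We want to apply Lemma 3 about $m^2$ times, with independent vectors $u$, while one small set hits all the requests. To do so we give each vertex an *address*, and we group the addresses differently in each round. The unknown vector $z\in W$ absorbs the effect of the other rounds.

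**Definition 7.** *A schedule with $T$ rounds on $a$ address bits consists of a set $W$ as above, an integer $M\ge1$, and, for each round, $M$ pairwise disjoint subcubes of $\{0,1\}^a$ called blocks. We require that for all $u^1,\dots,u^T\in\mathbb Z_m^q$ there is a set $\Omega\subseteq\{0,1\}^a\times\mathbb Z_m$ such that:*

- *$|\Omega|\le qM$;*
- *for every round $\tau$ and every block $G$ of that round, there is $z\in W$ such that $\Omega$ meets $G\times\{u^\tau_i+z_i\}$ for every $i\in[q]$.*

**Proposition 4.** *Assume (1), let $k\ge4m$, and suppose there is a schedule with $T\ge m$ and $a\le2m$. Then there are a number $s\ge1$ and a random sequence of subcubes of $\{0,1\}^k$ that can always be hit by at most $s$ vertices, on which every online hitting algorithm has expected cost at least*
$$c\,s\cdot\min\Big\{\frac{m^2}{wq},\ \frac T{\log\lambda}\Big\}.$$
*Here $c>0$ is an absolute constant.*

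*Proof.* Write a vertex as $(X,\sigma,x)\in\{0,1\}^m\times\{0,1\}^a\times\{0,1\}^m$. Any further coordinates are always left free. Divide the rounds into $m$ consecutive *epochs* of $N=\lfloor T/m\rfloor$ rounds each, and discard the remaining rounds.

Draw $u^1,\dots,u^T\in\mathbb Z_m^q$ and $\beta\in\{0,1\}^m$ independently and uniformly. Let $K_e\subseteq\{0,1\}^m$ consist of the strings that agree with $\beta$ in their first $e$ bits. In a round $\tau$ of epoch $e$, present in a fixed order all the subcubes
$$F\times G\times K_e,$$
where $F$ is a test safe for $u^\tau$ and $G$ is a block of round $\tau$.

By Definitions 6 and 7, every presented subcube meets the set
$$\{(X,\sigma,\beta):(\sigma,\ell)\in\Omega\text{ and }X\in\mathcal B_\ell\text{ for some }\ell\}.$$
This set has at most $s=C_0qM/\theta$ elements.

By conditioning on its random bits, we may assume that the algorithm is deterministic. Let $\Gamma$ be its expected cost. Call a vertex *live* in epoch $e$ if its third component lies in $K_e$. Let $V_e$ be the number of vertices that have been selected by the end of epoch $e$ and are live in it.

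The requests up to epoch $e'$ do not involve the later bits of $\beta$. So a vertex selected in epoch $e'$ is live in epoch $e\ge e'$ with conditional probability at most $2^{e'-e}$. Summing gives
$$\sum_{e=1}^m\mathbb EV_e\le2\Gamma.$$

Call a round *crowded* if more than $gM/(2\theta)$ selected vertices are live at its start. If epoch $e$ has a crowded round, then $V_e>gM/(2\theta)$. By Markov's inequality, the expected number of crowded rounds is at most $4N\theta\Gamma/(gM)$. Hence either
$$\Gamma\ge\frac{mgM}{8\theta},\tag{4}$$
or the expected number of uncrowded rounds is at least $mN/2\ge T/4$.

Consider a round $\tau$, and condition on $\beta$ and $u^1,\dots,u^{\tau-1}$. This determines the vertices selected so far and leaves $u^\tau$ uniform. Suppose that the round is uncrowded. For each block $G$, let $P_G$ be the set of first components of the live selected vertices with address in $G$. The blocks are disjoint, so at least $M/2$ of them have $|P_G|\le g/\theta$.

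For each such block, Lemma 3 shows that with probability at least $1/2$ the algorithm selects more than $\varphi/\theta$ new vertices with address in $G$ during the round. An uncrowded round thus has conditional expected cost at least $M\varphi/(4\theta)$. So if (4) fails,
$$\Gamma\ge\frac{TM\varphi}{16\theta}.\tag{5}$$
Dividing (4) and (5) by $s$ gives
$$\frac\Gamma s\ge\frac1{C_0}\min\Big\{\frac{m^2}{80\,wq},\ \frac T{640\log(2\lambda)}\Big\}.\qquad∎$$

### 3.3 Estimating Cardinality

It remains to fit a nearly quadratic number of rounds into a linear number of address bits. We use two lists of digits, with one round for every pair of positions.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$, all $n\ge2$ and all $p\in(0,1/2]$, every online rule has competitive ratio at least*
$$c\,\frac{k^2}{\log^2k}.$$

*Proof.* Choose $m=2^h$ with $4m\le k<8m$. Set $t=h$, $\lambda=22$ and $q=4h$, so that (1) holds for large $k$. Let $W$ be the set of constant vectors in $\mathbb Z_m^q$. Then $|W|=m=2^{q/4}$.

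Let $D=\lfloor m/h\rfloor$. We use addresses $(\sigma,\gamma)\in[q]^D\times\mathbb Z_m^D$, with each digit written on $h$ bits. Thus $a=2Dh\le2m$.

The rounds are the pairs $(i,j)\in[D]^2$, in any order. A block of round $(i,j)$ fixes the digit $\gamma_i$ and all digits of $\sigma$ except $\sigma_j$. This gives $M=mq^{D-1}$ disjoint blocks per round.

Given the vectors $u^{(i,j)}$, let $\Omega$ contain one pair $((\sigma,\gamma),\ell)$ for each $\sigma\in[q]^D$ and $\ell\in\mathbb Z_m$, where
$$\gamma_i=\ell-\sum_{j=1}^Du^{(i,j)}_{\sigma_j}\qquad\text{for all }i\in[D].$$
Then $|\Omega|=mq^D=qM$.

A block of round $(i,j)$ determines the element
$$z_0=\gamma_i+\sum_{j'\ne j}u^{(i,j')}_{\sigma_{j'}}.$$
For any $x\in[q]$, complete the fixed digits of $\sigma$ by $\sigma_j=x$, and take $\ell=u^{(i,j)}_x+z_0$. The corresponding pair of $\Omega$ has its address in the block. So Definition 7 holds with $z=(z_0,\dots,z_0)$.

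We have $T=D^2\ge m$ and $wq=88h^2$. Both terms of the minimum in Proposition 4 are therefore of order $m^2/h^2$, and Lemma 1 completes the proof. ∎

The same sequences apply to the two lattice problems from the introduction, for which $\mathcal O(k^2)$ upper bounds are known.

**Corollary 1.** *Every randomized online algorithm for either of the following problems has competitive ratio $\Omega(k^2/\log^2k)$, on inputs fixed in advance:*

- *covering points of $\mathbb Z^k$ by closed axis-parallel unit cubes that cannot be moved once placed;*
- *hitting closed axis-parallel cubes of side 2 with points of $\mathbb Z^k$.*

*Proof.* In the first problem, the integer points of a unit cube lie in some $v+\{0,1\}^k$ with $v\in\mathbb Z^k$, so we may assume that the algorithm chooses such vectors $v$. Encode a subcube by the point whose coordinates are $0$, $1$ or $2$, according as they are fixed to 0, free, or fixed to 1. In the second problem, use the product of the intervals $[-2,0]$, $[-1,1]$ or $[1,3]$ in the same three cases.

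In both problems, every vertex of the subcube serves the encoded request. Conversely, if $v\in\mathbb Z^k$ serves the request, then the point of $\{0,1\}^k$ obtained by clamping each coordinate of $v$ lies in the subcube. The claim follows from the subcube sequences in the proof of Theorem 1. ∎

### 3.4 The Role of the Doubling Dimension

At fixed overlap, Proposition 2 gives the ratio $k^{o(1)}$ whenever $\dim(Y)=o(\log k)$. We now show that almost the entire quadratic loss appears once the dimension reaches the order of $\log k$. For this we shorten the addresses to $\mathcal O_\varepsilon(\log k)$ bits, using sets with small intersections as in Nisan and Wigderson (1994).

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $C_\varepsilon$ and $k_\varepsilon$ with the following property. For all $k\ge k_\varepsilon$, $n\ge2$ and $p\in(0,1/2]$, and every online rule, there is an ordered dataset $Y\subseteq[0,1]^k$ with*
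$$\dim(Y)\le C_\varepsilon\log k\qquad\text{and}\qquad\mathbb E[\mathrm{cost}]\ge k^{2-\varepsilon}\,\mathrm{opt}(Y).$$

*Proof.* Choose $m=2^h$ with $4m\le k<8m$, and set
$$t=\lceil4/\varepsilon\rceil,\qquad\lambda=11\cdot2^{\lceil h/t\rceil},\qquad\Delta=\lfloor\varepsilon h/4\rfloor,\qquad q=2^\Delta.$$
Both $w$ and $q$ are $\mathcal O_\varepsilon(m^{\varepsilon/4})$, and (1) holds for large $k$.

*The schedule.* Let $L=2^{4+\lceil36/\varepsilon\rceil}$. At most $2^\Delta L^{3\Delta/4}$ words of $[L]^\Delta$ agree with a given word in at least $\Delta/4$ positions. A greedy choice therefore gives at least $(L^{1/4}/2)^\Delta\ge2^{9\Delta/\varepsilon}$ words, any two of which agree in fewer than $\Delta/4$ positions. For large $k$ this number is at least $T=m^2$.

The graphs of $T$ such words are subsets $J_1,\dots,J_T$ of a set of $a=L\Delta\le2m$ address bits. Each has size $\Delta$, and any two share fewer than $\Delta/4$ bits.

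A block of round $\tau$ fixes all bits outside $J_\tau$, so $M=2^{a-\Delta}$. Identify $[q]$ with $\{0,1\}^\Delta$, and view each $u^\tau$ as a function on $\{0,1\}^\Delta$. Let $\Omega$ be the graph of the function
$$f(\sigma)=\sum_{\tau=1}^Tu^\tau(\sigma|_{J_\tau}),\qquad\sigma\in\{0,1\}^a.$$
Then $|\Omega|=2^a=qM$.

On a block of round $\tau$, every summand other than $u^\tau$ depends on fewer than $\Delta/4$ of the free bits. Every function from a Boolean cube to $\mathbb Z_m$ is a multilinear polynomial. Hence the restriction of $f$ to the block lies in $u^\tau+W$, where $W$ is the set of multilinear polynomials over $\mathbb Z_m$ in $\Delta$ variables of degree at most $\Delta/4$.

The entropy bound for binomial sums gives $\sum_{i\le\Delta/4}\binom\Delta i\le2^{0.82\Delta}$. So $\log|W|\le hq^{0.82}\le q/4$ for large $k$, and we have a schedule. Proposition 4 and Lemma 1 give the ratio $\Omega_\varepsilon(k^{2-\varepsilon/2})$, which exceeds $k^{2-\varepsilon}$ for large $k$.

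*The dimension.* We now choose the representing points. Let $\alpha=1/n-\delta/2$ be the left endpoint of $I_1$, and let $\eta_i=4^{-i}\delta$. Suppose that the $i$-th request of the sequence is $F(A,S)\times G\times K_e$. Among the first $m$ coordinates, use the value $\alpha+\eta_i$ on $S$ and the value $\alpha-\eta_i$ on $[m]\setminus(A\cup S)$. In all other coordinates use three fixed values, one from each of the sets in Definition 4.

Group the points into classes according to the round, the block $G$ and the set $A$. There are at most $m^2\cdot2^a\cdot m^t=m^{\mathcal O_\varepsilon(1)}$ classes. Each class has a center, obtained by replacing $\alpha\pm\eta_i$ with $\alpha$. The $i$-th point is at distance exactly $\eta_i$ from the center of its class.

Fix an open ball of radius $r$, and consider the points of one class inside it.

- Those with $\eta_i<r/4$ lie in an open ball of radius $r/2$ around any one of them.
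- At most three have $r/4\le\eta_i\le4r$.
- At most one has $\eta_i>4r$, since two such points are more than $3r$ apart.

So five balls of radius $r/2$ suffice for each class, and two more cover the appended corners. It follows that $\dim(Y)=\mathcal O_\varepsilon(\log k)$ for every outcome. ∎

Proximity-net may also choose its next uncovered point uniformly at random, which amounts to reading the data in random order. This does not avoid the lower bounds when several data points can have the same image under the lens.

**Corollary 2.** *Theorems 1 and 2 remain true, with different constants, if the dataset may contain repeated points and is presented in uniformly random order.*

*Proof.* In both proofs, the random dataset has finitely many outcomes and does not depend on the rule. Pad it to a fixed length, as $y_1,\dots,y_N$, by repeating its last point. Take $\Lambda^{N-i}$ copies of $y_i$.

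A random order of the copies defines a word over $[N]$ that is independent of the $y_i$. For large $\Lambda$, with probability at least $1/2$ the first occurrences in this word come in the order $1,\dots,N$. Conditioned on any such word, the rule acts as an online rule on $y_1,\dots,y_N$, because a repeated point never causes a selection. So the expected cost is at least half of the previous bound. Neither $\mathrm{opt}(Y)$ nor $\dim(Y)$ changes. ∎

The multiplicities in this proof are extremely large. The corollary makes no claim about random order on datasets of moderate size.

### 3.5 Construction via Reweighting

We finish by showing that the exponent 2 cannot be raised. Algorithm 1 uses the weight doubling of Alon et al. (2009) and Dumitrescu and Tóth (2022). It rounds the weights with an exponential potential, in the manner of Alon et al. (2009) and Buchbinder and Naor (2009).

A *type* is a subset of $\{0,\dots,n-1\}^k$ that is a product of sets of the form $\{j\}$ or $\{j,j+1\}$. For each point $y$, the set $E(y)=\{v:y\in Q_v\}$ is a type. A type has at most $2^k$ elements, and each $v$ belongs to at most $3^k$ types.

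The rule maintains weights $x_v$ and a set $R$ of *reserved* indices. Write $x(E)=\sum_{v\in E}x_v$ and $\kappa=\ln(3^k+1)$, and define
$$\Phi=3^{-k}\sum_{E\,:\,E\cap R=\emptyset}\big(e^{\kappa x(E)}-1\big),$$
where $E$ ranges over types. Let $\Phi_v$ be the part of this sum that comes from the types containing $v$.

**Algorithm 1** Cubical cover via reweighting

```
Require: An ordered dataset Y, n ≥ 2 and p ∈ (0, 1/2].
Ensure: A family C of cubes Q_v covering Y.
  x ← 0,  R ← ∅,  C ← ∅
  for each y ∈ Y that is not covered by C on arrival do
      while x(E(y)) < 1 do                         ▷ one pass
          for v ∈ E(y) do
              Raise x_v continuously to 2x_v + 2^(−k);
              whenever some Φ_v' ≥ 1, add one such v' to R
          end for
      end while
      Add to C a cube Q_v with v ∈ E(y) ∩ R
  end for
  return C
```

**Theorem 3.** *For all $k\ge1$, $n\ge2$ and $p\in(0,1/2]$, Algorithm 1 is a deterministic online rule with competitive ratio at most $4(k+1)\ln(3^k+1)$.*

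*Proof.* After $r$ passes involving $v$ we have $x_v=(2^r-1)2^{-k}$. A further pass involving $v$ requires $x_v<1$, so each $v$ is involved in at most $k+1$ passes. Every pass involves an index of a fixed optimal cover, and raises the total weight by less than 2. Hence
$$\sum_vx_v\le2(k+1)\,\mathrm{opt}(Y).$$

Reserving $v$ raises $|R|$ by 1 and lowers $\Phi$ by $\Phi_v\ge1$. While $x_v$ is being raised, $\partial\Phi/\partial x_v\le\kappa(\Phi_v+1)\le2\kappa$. Since $|R|+\Phi$ is initially zero and $\Phi\ge0$,
$$|R|\le2\kappa\sum_vx_v\le4\kappa(k+1)\,\mathrm{opt}(Y).$$

When the while loop ends, $x(E(y))\ge1$. If $E(y)$ were disjoint from $R$, every $v\in E(y)$ would have $\Phi_v\ge3^{-k}(e^\kappa-1)=1$, which the algorithm prevents. So the required cube exists, and the cost is at most $|R|$. ∎

Algorithm 1 may touch exponentially many weights for one point, and its purpose is to locate the limit of online rules. Together with Theorem 1, it shows that the best competitive ratio lies between $\Omega(k^2/\log^2k)$ and $\mathcal O(k^2)$. The remaining factor $\log^2k$ is open.

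## References

N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.

Anonymous. A scalable approach for Mapper via efficient spatial search. Manuscript under double-blind review, n.d.

N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.

M. De and S. Singh. Online hitting of unit balls and hypercubes in $\mathbb R^d$ using points from $\mathbb Z^d$. arXiv:2303.11779, 2023.

M. De, R. Mandal, and S. Singh. New lower bound and algorithms for online geometric hitting set problem. arXiv:2409.11166, 2024.

I. Doron-Arad and J. Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

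A. Dumitrescu and C. D. Tóth. Online unit clustering and unit covering in higher dimensions. *Algorithmica*, 84, 2022. arXiv:1708.02662.

K. Engel. Interval packing and covering in the Boolean lattice. *Combinatorics, Probability and Computing*, 5(4):373–384, 1996.

P. Erdős, P. Frankl, and Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel Journal of Mathematics*, 51:79–89, 1985.

S. Korman. On the use of randomization in the online set cover problem. Master's thesis, Weizmann Institute of Science, 2004.

R. Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610, 2026.

N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2):149–167, 1994.

G. Singh, F. Mémoli, and G. Carlsson. Topological methods for the analysis of high dimensional data sets and 3D object recognition. In *Eurographics Symposium on Point-Based Graphics*, 2007.

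D. R. Stinson, R. Wei, and L. Zhu. Some new bounds for cover-free families. *Journal of Combinatorial Theory, Series A*, 90(1):224–234, 2000.
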